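# Wasserstein Deconvolution of Uniform Measures on Analytic Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Caillerie, Chazal, Dedecker and Michel proposed to infer the geometry of a compact set $G\subset\mathbb R^d$ by Wasserstein deconvolution, with the uniform measure on $G$ as the basic target. Under Gaussian noise their rate is logarithmic. We show that this target can be estimated at a polynomial rate over infinite-dimensional classes of shapes, and we find the exact exponent. Let $G$ be a closed submanifold, or a body, defined by a nondegenerate entire equation of order $\rho$ and finite type. Under known nondegenerate Gaussian noise, the minimax rate over sufficiently large bounded classes of such equations is
$$n^{-1/(2+\max(\rho,2))+o(1)}$$
for $W_1$, and also for $W_2$ when $G$ is connected. The exponent depends neither on the dimensions nor on the noise level. Some polynomial rate holds under every known noise distribution. For real analytic equations, the Gaussian rate is $\exp(-(b+o(1))\log n/\log\log n)$, with an explicit $b$. If the sampling density on a manifold is unknown, the Wasserstein risk is again at least logarithmic, and we find the exact exponent for the manifold alone.

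**Key-words:** Deconvolution, Wasserstein distance, geometric inference, minimax rates, entire functions

## 1 Introduction

Geometric inference seeks to recover a compact set $G$ from points sampled near it. The stability theorem of [5] reduces much of this task to estimating a measure $\mu$ carried by $G$ in a Wasserstein distance
$$W_p(\mu,\mu')=\inf\{(\mathbb E\|X-X'\|^p)^{1/p}:X\sim\mu,\ X'\sim\mu'\}.$$
For data with known additive noise, [2] build a deconvolution estimator of $\mu$. Their Remark 2 singles out the uniform measure on $G$ as the basic case. With Gaussian noise, their bound on $W_2$ has order $(\log n)^{-1/2}$.

Later work found logarithmic rates to be unavoidable on large classes. This is shown for measures in [6] and [19], for smooth manifolds in [8], and for uniform measures on convex bodies in [1]. The paper [3] obtains logarithmic rates for supports and measures when the noise is unknown.

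Faster rates are known in two situations. The first is that of very smooth densities [15], which excludes singular measures and densities with a jump at a boundary. The second is parametric. The closest result to ours is [9], where algebraic sets of fixed degree are estimated at the rate $n^{-1/2}$. Zero sets of band-limited functions with finitely many frequencies are studied in [17].

This paper treats the basic case of [2] for nonparametric classes of analytic shapes, of any dimension $1\le k\le d$. The measures are singular or discontinuous, and only the equation of the shape is regular. For known nondegenerate Gaussian noise, and over the classes of Section 2.1 with $A$ large enough, we obtain the following minimax rates, up to a power $1+o(1)$.

| Equation of the shape | Uniform measure: $W_1$, Hausdorff, and $W_2$ if $G$ is connected | Unknown density, $k<d$: Hausdorff |
|---|---|---|
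| entire, order $\rho\le2$ | $n^{-1/4}$ | $n^{-1/4}$ |
| entire, order $\rho\ge2$ | $n^{-1/(\rho+2)}$ | $n^{-1/(2\rho)}$ |
| analytic, parameter $b$ | $e^{-b\log n/\log\log n}$ | $e^{-b\log n/(2\log\log n)}$ |

The first row includes closed regular level sets of band-limited functions and of functions in the reproducing space of a Gaussian kernel, whatever its width.

The upper bounds rest on one observation. A quantity comparable to the squared distance between two uniform measures is controlled by integrating a single function as regular as their equations. That integral is accessible from low frequencies. The test functions are classical: the equation of a body is the certificate in the Markov moment problem [13, 12], and squared equations underlie the moment matrix methods of [14, 9].

Section 2 proves the upper bounds, for any known noise. Section 3 proves the Gaussian lower bounds. Section 4 gives the consequences for geometric inference.

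## 2 Deconvolution of uniform measures

Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$. We write $d_Z$ for the distance to a set $Z$, $d_H$ for the Hausdorff distance, and $\mu^*$ for the Fourier transform of $\mu$. The constants $c,C>0$ may change from line to line. They depend on $d$, the class and the noise, but not on $n$ or on the element of the class.

We use two inequalities for a polynomial $P$ of degree at most $m$:
$$\sup_B\|\nabla P\|\le m^2\sup_B|P|,\qquad |P(z)|\le e^{mV(z)}\sup_B|P|\quad(z\in\mathbb C^d).\tag{1}$$
Here $V$ is continuous, vanishes on $B$, and satisfies $e^{V(z)}\le C(1+\|z\|)$. See [10] and [11, Chapter 5].

### 2.1 The model and the classes of shapes

We observe $Y_i=X_i+\varepsilon_i$, $1\le i\le n$. All the variables $X_i\sim\mu$ and $\varepsilon_i\sim\mu_\varepsilon$ are independent, and $\mu_\varepsilon$ is known. Fix $\beta\in(1,\infty]$. If $\beta<\infty$, we assume that
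$$|\mu_\varepsilon^*(\xi)|\ge c\exp(-C\|\xi\|^\beta).$$
If $\beta=\infty$, we assume nothing. Put $\kappa=1-1/\beta$, so that $\kappa=1/2$ for Gaussian noise.

Fix $\rho\in(0,\infty]$, $A\ge1$ and $b\in\mathbb R$, with $b>0$ if $\rho=\infty$. Put
$$a_m=e^{-bm}(m!)^{-1/\rho}.$$
Let $\mathcal F$ be the set of maps $f=\sum_{m\ge0}f_m$ from $B$ to a Euclidean space, where $f_m$ is a polynomial map of degree at most $m$ and $\sup_B\|f_m\|\le Aa_m$.

A nonempty compact $C^1$ submanifold $Z$ of the open ball, without boundary, is *admissible* if it has an *equation* $f\in\mathcal F$, meaning that
$$f=0\text{ on }Z,\qquad \|f\|\ge d_Z\text{ on }B.\tag{2}$$

- For $1\le k<d$, $\mathcal U_k$ is the set of normalized volume measures on admissible $k$-dimensional manifolds $G=Z$.
- $\mathcal U_d$ is the set of normalized Lebesgue measures on bodies $G=\{f\le0\}$, where $f$ is a real-valued equation of an admissible hypersurface $Z$, and $f>0$ on $\partial B$. Then $Z=\partial G$.

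**Remark 1.** If the zero set of $f$ in $B$ is $Z$ and $\ker Df(x)=T_xZ$ on $Z$, then a multiple of $f$ satisfies (2). By Cauchy's estimates, an entire map with $\|f(z)\|\le C\exp(C\|z\|^\rho)$ belongs to $\mathcal F$ for some $b$ and $A$. Bounded band-limited functions have $\rho=1$, and functions in a Gaussian reproducing space have $\rho=2$. Every map analytic near $B$ belongs to a class with $\rho=\infty$. By [4], these last classes together contain every closed real analytic submanifold of the open ball.

A *loss* $\ell$ is any of the following:

- $W_1$;
- $W_2$, in which case the true support $G$ is required to be connected;
- the Hausdorff distance between the manifolds $Z$;
- the total variation distance, when $k=d$.

### 2.2 Estimators and upper bounds

Choose $\omega_0\in(0,1]$ such that $|\mu_\varepsilon^*(\xi)|\ge1/2$ for $\|\xi\|\le\omega_0$. For an integer $N\ge1$, let
$$\omega=\omega_0N^{-\kappa},\qquad \Xi_N=\{\omega j:j\in\mathbb N^d,\ j_1+\dots+j_d\le N\}.$$
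These frequencies have norm at most $\omega_0N^{1/\beta}$. Hence $|\mu_\varepsilon^*|\ge e^{-CN}$ on $\Xi_N$. Let $\mu_n$ be the empirical measure of the observations, and take
$$\theta=\min(\kappa,1/\rho),\qquad N=\Big\lfloor\frac{\log n}{2(\kappa+\theta)\log\log n}\Big\rfloor.\tag{3}$$

Choose a finite subset of $\mathcal U_k$ whose Fourier transforms form a $1/n$-net of those of $\mathcal U_k$, for the supremum norm on $\Xi_N$. The estimator $\hat\mu_n$ minimizes
$$\nu\mapsto\max_{\xi\in\Xi_N}\big|\nu^*(\xi)-\mu_n^*(\xi)/\mu_\varepsilon^*(\xi)\big|$$
over this subset.

For bodies there is also a convex estimator, which does not use $\rho$, $b$ or $A$. Let $\tilde\mu_n$ have the probability density $\tilde g$ on $B$ with smallest supremum norm such that
$$|\tilde g^*(\xi)\mu_\varepsilon^*(\xi)-\mu_n^*(\xi)|\le\frac{\log n}{\sqrt n}\quad\text{for all }\xi\in\bigcup_{M\le\log n}\Xi_M.\tag{4}$$
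We take any measurable choice of minimizer, and the uniform density on $B$ if no bounded density is feasible.

Define
$$r_n=\begin{cases}n^{-1/(2+2\max(1,\kappa\rho))}&\text{if }\rho<\infty,\\[3pt] \exp\Big(-\dfrac{b\log n}{2\kappa\log\log n}\Big)&\text{if }\rho=\infty.\end{cases}$$

**Theorem 1.** *For $1\le k\le d$ and each loss $\ell$,*
$$\sup_{\mu\in\mathcal U_k}\big(\mathbb E\,\ell^2(\hat\mu_n,\mu)\big)^{1/2}\le r_n^{1+o(1)},$$
*where the supremum is restricted to connected supports if $\ell=W_2$. For $k=d$, the estimator $\tilde\mu_n$ satisfies the same bound in total variation and in $W_1$.*

### 2.3 A general inequality

Let $\mu,\mu'\in\mathcal U_k$ have supports $G,G'$, manifolds $Z,Z'$ and equations $f,f'$. The manifolds have dimension $l=\min(k,d-1)$. Put
$$h=d_H(Z,Z'),\qquad D=\int_Z\|f'\|+\int_{Z'}\|f\|,$$
where the integrals are with respect to $l$-dimensional volume.

**Proposition 1.** *(i) For each loss and each $t\in(0,1)$, we have $\ell(\mu',\mu)\le Ch\le C_tD^{1-t}$.*

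*(ii) There is a function $F=\sum_mF_m$, where the $F_m$ are polynomials with*
$$\deg F_m\le m,\qquad\sup_B|F_m|\le C(m+1)2^{m/\rho}a_m,\tag{5}$$
*such that $D^2\le C\left|\int F\,d(\mu'-\mu)\right|$.*

**Proof of Proposition 1.**

*Step 1: local geometry.* By (1), the maps in $\mathcal F$ extend holomorphically to a fixed neighborhood of $B$, with a uniform bound. Their derivatives of each order are therefore uniformly bounded near $B$.

At $x\in Z$, (2) gives $\|Df(x)v\|\ge\|v\|$ for every normal vector $v$. Compose $f$ with a left inverse, of norm at most one, of the restriction of $Df(x)$ to the normal space. By the implicit function theorem, the zeros of this composition in a cylinder of fixed size form a graph over a ball of $T_xZ$. The derivatives of this graph are uniformly bounded at each order. The part of $Z$ in the cylinder is nonempty, closed and, by invariance of domain, open in the graph. It is thus the whole graph.

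These charts give $c\le\operatorname{vol}Z\le C$. By [7, Theorem 4.18], they also give a reach at least $2r_0$, for a constant $r_0>0$. On $\{d_Z\le r_0\}$, the nearest point projection $\pi$ onto $Z$ is smooth, and normal coordinates have Jacobian between $c$ and $C$. When $k=d$, the function $f$ changes sign across $Z$, and the volume $|G|$ is at least $c$.

*Step 2: the Hausdorff distance.* On a fixed ball of $\mathbb R^l$, the Gagliardo–Nirenberg inequality reads
$$\|u\|_\infty\le C_j\|u\|_{L^1}^{j/(j+l)}\|u\|_{C^j}^{l/(j+l)}.$$
Apply it in the charts of $Z$ to $\langle e,f'\rangle$, for unit vectors $e$ and $j$ large. With (2), this gives
$$\sup_Zd_{Z'}\le\sup_Z\|f'\|\le C_tD^{1-t}.$$
By symmetry, $h\le C_tD^{1-t}$.

*Step 3: transport.* All the losses are bounded, so we may assume $0<h\le h_0$ for a small constant $h_0$. We construct a homeomorphism $\Phi:G'\to G$ that moves points by at most $h$ and has Jacobian $1+O(h)$.

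Let $x'\in Z'$ and $x=\pi(x')$, and let $v$ be a unit vector of $T_{x'}Z'$. The chart at $x'$ provides $y'\in Z'$ with $y'-x'=\sqrt h\,v+O(h)$. Then $\pi(y')-x=\sqrt h\,v+O(h)$, and this chord of $Z$ lies within $O(h)$ of $T_xZ$. So the principal angles between the two tangent spaces are $O(\sqrt h)$, and their cosines are $1-O(h)$. Moreover, $D\pi(x')$ differs by $O(h)$ from the orthogonal projection onto $T_xZ$. Hence $\pi|_{Z'}$ has Jacobian $1+O(h)$.

Two distinct points of $Z'$ with the same image $x$ would give a chord of length at most $2h$. That chord would be normal to $T_xZ$ and almost tangent to $Z'$, which is impossible. The image $\pi(Z')$ is open, closed and $2h$-dense in $Z$, so the charts show that it equals $Z$. Thus $\pi|_{Z'}$ is a diffeomorphism. If $k<d$, we take it as $\Phi$.

If $k=d$, we have shown that $Z'=\{x+u(x)\mathbf n(x):x\in Z\}$, where $\mathbf n$ is the outer normal and $|u|\le h$. Consider
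$$x+s\,\mathbf n(x)\longmapsto x+\big(s+(1-|s|/r_0)u(x)\big)\mathbf n(x),\qquad|s|\le r_0,$$
extended by the identity. This homeomorphism maps $Z$ to $Z'$. It maps $G$ to $G'$, since membership changes at each crossing of the boundary. It acts on each normal segment separately, so its Jacobian is $1+O(h)$. We take its inverse as $\Phi$. Note also that $G\triangle G'\subset\{d_Z\le h\}$, which proves the bound in total variation.

In both cases, the image $\nu$ of $\mu'$ by $\Phi$ satisfies $W_2(\nu,\mu')\le h$ and $d\nu/d\mu=1+O(h)$. The bound on $W_1$ follows.

Now let $G$ be connected. By Step 1, it is covered by boundedly many pieces, each uniformly bi-Lipschitz to a ball, such that each set $G\cap B(x,c)$, $x\in G$, lies in one piece. Chaining the Poincaré inequalities of the pieces through overlaps of mass at least $c$ gives $\operatorname{Var}_\mu\varphi\le C\int\|\nabla\varphi\|^2d\mu$. Theorem 1 of [16] states that
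$$W_2(\mu,\nu)\le2\sup\Big\{\int\varphi\,d(\nu-\mu):\int\|\nabla\varphi\|^2d\mu\le1\Big\}.$$
By Cauchy–Schwarz, the right side is $O(h)$. This proves (i).

*Step 4: the test function.* For $k<d$, take $F=\|f\|^2-\|f'\|^2$. Then
$$\int F\,d(\mu'-\mu)=\int\|f\|^2d\mu'+\int\|f'\|^2d\mu\ge cD^2.\tag{6}$$
Multiplying the series and using $a_ia_j\le2^{(i+j)/\rho}a_{i+j}$ gives (5).

For $k=d$, assume by symmetry that $|G'|\ge|G|$, and take $F=f$. The densities $g,g'$ satisfy $g'\le1/|G|$. Thus $g'-g\le0$ on $G$ and $g'-g\ge0$ elsewhere, so that $f(g'-g)=|f|\,|g'-g|$. By (2) and Step 1, the set $\{|f|\le s\}$ has volume at most $Cs$. Therefore, for every $s>0$,
$$\|g'-g\|_1\le Cs+s^{-1}\int f(g'-g).$$
Optimizing in $s$ gives
$$\|g'-g\|_1^2\le C\int f(g'-g).\tag{7}$$

For $x\in Z$, the open normal segment centered at $x$ with half-length $\min(d_{Z'}(x),r_0)$ lies entirely inside or entirely outside $G'$. Half of it is therefore in $G\triangle G'$. Since $f'$ is Lipschitz and bounded, normal coordinates give $|G\triangle G'|\ge c\int_Z\|f'\|$. The same holds with the roles exchanged. So $\|g'-g\|_1\ge c|G\triangle G'|\ge cD$, and (ii) follows from (7). □

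### 2.4 Approximation with low frequencies

For $\Psi(x)=\sum_{\xi\in\Xi_N}c_\xi e^{i\langle\xi,x\rangle}$, write $[\Psi]=\sum|c_\xi|$.

**Lemma 1.** *If $F$ satisfies (5) and $N$ is large, there is such a sum $\Psi$ with*
$$\|F-\Psi\|_{C^1(B)}\le\delta_N,\qquad[\Psi]\le\Lambda_N:=e^{CN}N^{(\kappa-\theta)N}.$$
*Here $\delta_N=N^{-(\theta+o(1))N}$ if $\rho<\infty$, and $\delta_N=e^{-(b+o(1))N}$ if $\rho=\infty$.*

**Proof of Lemma 1.** Let $P$ have degree at most $m\le N$, with $\sup_B|P|\le1$. By (1), the function
$$Q(w)=P\Big(\frac{\log(1+w_1)}{i\omega},\dots,\frac{\log(1+w_d)}{i\omega}\Big)$$
is bounded by $(C/\omega)^m$ on the polydisc of radius $1/2$. Its Taylor coefficients therefore satisfy $|q_\alpha|\le2^{|\alpha|}(C/\omega)^m$.

Put $w_j(x)=e^{i\omega x_j}-1$, so that $P=Q\circ w$ on $B$. For $|\alpha|\le N$, the function $w^\alpha$ has its frequencies in $\Xi_N$, and $[w^\alpha]\le2^{|\alpha|}$. For every $\alpha$, we have $\|w^\alpha\|_{C^1(B)}\le(1+|\alpha|)\omega^{|\alpha|}$. Hence $\Psi_P=\sum_{|\alpha|\le N}q_\alpha w^\alpha$ satisfies
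$$[\Psi_P]\le e^{CN}N^{\kappa m},\qquad\|P-\Psi_P\|_{C^1(B)}\le e^{CN}N^{-\kappa(N-m)}.$$

Let $m_0=\lfloor N-N/\sqrt{\log N}\rfloor$ and $\Psi=\sum_{m\le m_0}\Psi_{F_m}$. Since $N^m/m!\le e^N$, (5) gives $\sup_B|F_m|\le e^{CN}N^{-\theta m}$ for $m\le N$. This yields the bound on $[\Psi]$. Using (1) for the remaining terms, we get
$$\|F-\Psi\|_{C^1(B)}\le e^{CN}N^{-\theta N-(\kappa-\theta)(N-m_0)}+C\sum_{m>m_0}m^32^{m/\rho}a_m.$$
If $\rho<\infty$, both terms are at most $N^{-(\theta+o(1))N}$. If $\rho=\infty$, the first is at most $e^{CN-\kappa N\sqrt{\log N}}$ and the second is $e^{-(b+o(1))N}$. □

**Proof of Theorem 1.** The choice (3) gives $\delta_N=r_n^{1+o(1)}$. Since $\log\log n-\log N\to\infty$, it also gives
$$e^{KN}N^{(\kappa+\theta)N}=o(\sqrt n)\quad\text{for every fixed }K.$$
Consequently $\Lambda_Ne^{CN}/\sqrt n\le r_n^{2+o(1)}$.

Let $\eta=\max_{\Xi_N}|\hat\mu_n^*-\mu^*|$. By the definition of $\hat\mu_n$,
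$$\mathbb E\eta\le\frac1n+2\sum_{\xi\in\Xi_N}\mathbb E\Big|\frac{\mu_n^*(\xi)}{\mu_\varepsilon^*(\xi)}-\mu^*(\xi)\Big|\le\frac{e^{CN}}{\sqrt n}.$$
Apply Proposition 1 with $\mu'=\hat\mu_n$, and write $F=(F-\Psi)+\Psi$. We obtain
$$D^2\le C\delta_NW_1(\hat\mu_n,\mu)+C\Lambda_N\eta\le C_t\delta_ND^{1-t}+C\Lambda_N\eta.\tag{8}$$
Thus $D^2\le C_t(\delta_N^{2/(1+t)}+\Lambda_N\eta)$. By Jensen's inequality,
$$\mathbb E\,\ell^2(\hat\mu_n,\mu)\le C_t\big(\delta_N^{2/(1+t)}+\Lambda_N\mathbb E\eta\big)^{1-t}.$$
Since $t$ is arbitrarily small, the first assertion follows.

Now let $k=d$. By Hoeffding's inequality, the true density $g$ satisfies (4) with probability at least $1-C/n$. On this event $\tilde g\le1/|G|$, which is all that the proof of (7) requires of the density $g'$. Since $\log n\le e^N$ for large $n$,
$$\|\tilde g-g\|_1^2\le C\delta_N\|\tilde g-g\|_1+\Lambda_Ne^{CN}/\sqrt n.$$
Hence $\|\tilde g-g\|_1\le r_n^{1+o(1)}$ on the event, and its complement contributes $O(1/n)$ to the squared risk. Finally, $W_1(\tilde\mu_n,\mu)\le\|\tilde g-g\|_1$. □

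### 2.5 Examples of rates of convergence

**Case 1: Gaussian noise, $\rho<\infty$.** The rate is $n^{-1/(2+\max(\rho,2))+o(1)}$. For connected shapes with $\rho\le2$, this gives $\mathbb EW_2^2\le n^{-1/2+o(1)}$. The bound of [2], valid for every compactly supported measure, is $C/\log n$.

**Case 2: Gaussian noise, $\rho=\infty$.** Accuracy $\delta$ is reached with $(1/\delta)^{(1/b+o(1))\log\log(1/\delta)}$ observations.

**Case 3: arbitrary known noise, $\rho<\infty$.** The rate is at most $n^{-1/(2+2\max(1,\rho))+o(1)}$, hence $n^{-1/4+o(1)}$ for band-limited equations. The noise may have no moments, and its Fourier transform may have compact support. We prove optimality only for Gaussian noise.

## 3 Lower bounds for Gaussian noise

Throughout this section, the noise is Gaussian with invertible covariance, $\kappa=1/2$, and $A\ge\max(8,16/a_2)$.

**Theorem 2.** *For $1\le k\le d$ and each loss $\ell$,*
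$$\inf_{\hat\mu}\ \sup_{\mu\in\mathcal U_k,\ G\text{ connected}}\big(\mathbb E\,\ell^2(\hat\mu,\mu)\big)^{1/2}\ge r_n^{1+o(1)}.$$
*The infimum is over all estimators of $\mu$, or of $Z$ for the Hausdorff loss.*

### 3.1 Reduction to moments

The next lemma is a multivariate form of a standard comparison; see [19].

**Lemma 2.** *Let $\mu_0,\mu_1$ be probability measures on $B$, and let $\Delta_j=\max_{|\alpha|\le j}|\int x^\alpha d(\mu_1-\mu_0)|$. Then*
$$\chi^2:=\chi^2(\mu_1\star\mu_\varepsilon,\mu_0\star\mu_\varepsilon)\le C\sum_j\frac{C^j\Delta_j^2}{j!}.$$

**Proof of Lemma 2.** A further convolution decreases $\chi^2$, so we may take the noise to be $\mathcal N(0,\sigma^2I)$, with density $\phi$. Translate both measures so that $\mu_0$ is centered. The differences $m_\alpha$ of the new moments satisfy $|m_\alpha|\le2^{|\alpha|}\Delta_{|\alpha|}$. Jensen's inequality gives $\mu_0\star\phi\ge c\phi$. With $\nu=\mu_1-\mu_0$,
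$$\int\frac{(\nu\star\phi)^2}{\phi}=\iint e^{\langle x,x'\rangle/\sigma^2}\nu(dx)\nu(dx')=\sum_\alpha\frac{m_\alpha^2}{\sigma^{2|\alpha|}\alpha!}.$$
We conclude using $\sum_{|\alpha|=j}1/\alpha!=d^j/j!$. □

If $\chi^2\le1/n$, the two-point method [18, Theorem 2.2] bounds the minimax risk from below by $c\,\ell(\mu_0,\mu_1)$. On $\mathcal U_k$ every loss is at least $cW_1$, by Proposition 1 in the Hausdorff case. It is therefore enough to separate the two measures in $W_1$.

When $k<d$, it is even enough to separate the manifolds. Indeed,
$$D\le C\int(\|f\|-\|f'\|)\,d(\mu'-\mu)\le CW_1,$$
so $W_1\ge h^{1+o(1)}$ as $h\to0$.

All our shapes lie in $E=\mathbb R^{l+1}\times\{0\}$, where $l=\min(k,d-1)$. They have the form
$$Z=\{x\in E\cap B:\|x\|^2-R^2=P(x)\},\qquad\tfrac12\le R<1,\quad\|P\|_{C^1}=o(1-R).\tag{9}$$
The function $\|x\|^2-R^2-P$ is at most $-1/8$ for $\|x\|\le1/4$. Beyond that radius its radial derivative is at least $1/4$, and it is positive on $\partial B$. So $Z$ is a connected radial perturbation of a sphere, and
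$$f(x)=8\big(\|x_E\|^2-R^2-P(x_E),\ x_{E^\perp}\big)$$
satisfies (2). By the condition on $A$, $f$ belongs to $\mathcal F$ whenever $P=\sum_{m\ge3}P_m$ with $\deg P_m\le m$ and $\sup_B|P_m|\le a_m$.

### 3.2 A rippled sphere: proof of Theorem 2 for $\rho\ge2$

Put $z=x_1+ix_2$, and let $y$ denote the other coordinates of $E$. In (9), take $R=1-1/N$ and $P=\pm a_N\operatorname{Re}z^N$, with $N$ large. Let $\mu_\pm\in\mathcal U_k$ be the corresponding measures.

Both measures are invariant under the rotation of $z$ by $2\pi/N$, and the rotation by $\pi/N$ exchanges them. A monomial $z^s\bar z^{s'}y^\gamma$ of degree less than $N$ therefore has integral zero unless $s=s'$, and in that case its two integrals agree. So $\Delta_j=0$ for $j<N$.

By (2), $h\le16a_N$. Hence $\Delta_j\le jW_1\le Cja_N$ for all $j$, and Lemma 2 gives
$$\chi^2\le e^{CN}a_N^2N^{-N}.$$
This is at most $1/n$ for some $N\sim\log n/((1+2/\rho)\log\log n)$. For that choice, $a_N=r_n^{1+o(1)}$.

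At the point of $Z_+$ on the positive $x_1$-axis, $\|f_-\|\ge ca_N$. Thus $h\ge ca_N$, which settles the case $k<d$.

For $k=d$, the two bodies have the same volume. In the direction of a unit vector $(z,y)$, their symmetric difference has thickness at least $ca_N|\operatorname{Re}z^N|$. Therefore
$$NW_1\ge\int\operatorname{Re}z^N\,d(\mu_+-\mu_-)=\frac1{|G_+|}\int_{G_+\triangle G_-}|\operatorname{Re}z^N|\ge ca_NN^{-d}.\qquad\square$$

### 3.3 A ripple on a faint corrugation: proof of Theorem 2 for $\rho<2$

The previous pair only gives $n^{-1/(\rho+2)}$. To reach $n^{-1/4}$, we start from a slightly corrugated sphere. On it, a polynomial of degree about $2N$ can oscillate like one of degree $pN$.

Fix an integer $p\ge3$, on which the constants may now depend. Put
$$s=1+2/\rho,\qquad\zeta=N^{-p/2},\qquad\tau=\zeta^NN^{-sN}.$$
Take $R=1/2$ and use the coordinates $2x=(u,y)\in\mathbb R\times\mathbb R^l$. Let
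$$q=u^2+\|y\|^2-1,\qquad\Pi(u)=(1-u^2)u^{p-2}.$$
Let $\lambda$ be the uniform law of $(u,y)$ on the unit sphere if $k<d$, and on the unit ball if $k=d$. Under $\lambda$, the density of $u$ is proportional to $(1-u^2)^a$ for some $a\ge-1/2$.

*The two shapes.* Let $L(u)$ be the orthonormal polynomial of degree $pN-2$ for this density. Its coefficients are at most $e^{CN}$ in modulus, because the density is bounded below on $[-1/2,1/2]$. By repeated Euclidean division,
$$Q(u):=(1-u^2)L(u)=\sum_{m=0}^NQ_m(u)\Pi(u)^m,\qquad\deg Q_m<p.$$
Since $u^p=u^{p-2}-\Pi$, multiplication by $u$ at most doubles the sum of the absolute coefficients in such an expansion. So the coefficients of the $Q_m$ are also at most $e^{CN}$.

Put $H(u,q)=\sum_mQ_m(u)(q/\zeta)^m$, and define
$$Z_0:\ q=\zeta\Pi(u),\qquad\qquad Z_1:\ q=\zeta\Pi(u)+\tau H(u,q).$$
As a polynomial in $x$, $\tau H$ has degree at most $2N+p$, and its size on $B$ is at most $e^{CN}N^{-sN}=o(a_{2N+p})$. Also $\zeta\Pi=o(a_p)$. Both shapes thus have the form (9) and define measures $\mu_0,\mu_1\in\mathcal U_k$.

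For complex $|u|\le3$, the map $q\mapsto\zeta\Pi(u)+\tau H(u,q)$ is a $1/2$-contraction of the disc $|q|\le3$. Its fixed point $q(u)$ is holomorphic. Since $H(u,\zeta\Pi(u))=Q(u)$, we have $|q-\zeta\Pi|\le2\tau|Q|$. For $|q|\le C\zeta$ we have $|\partial_qH|\le e^{CN}$, and so
$$|q-\zeta\Pi-\tau Q|\le e^{CN}\tau^2|Q|.\tag{10}$$
Dividing by $1-u^2$, we find that $Z_i$ is given by $\|y\|^2=(1-u^2)(1+v_i(u))$, where
$$v_0=\zeta u^{p-2},\qquad v_1=v_0+\tau L+O(e^{CN}\tau^2).\tag{11}$$
By Cauchy's estimate, (11) also holds in $C^1([-1,1])$.

*Their moments.* Put $w=(1-u^2)v'$. The map $(u,y)\mapsto(u,y\sqrt{1+v(u)})$ has Jacobian $J=(1+v)^{l/2}$ on the ball. On the sphere, the area formula for a surface of revolution gives
$$J=(1+v)^{l/2-1}\big[(1+v)(1+u^2v)-u(1+v)w+w^2/4\big]^{1/2}.$$
Before normalization, the moment of a monomial $u^my^\gamma$ of degree $j$ is $\int K(u,v(u),w(u))\,d\lambda$, where
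$$K=c_\gamma u^m(1-u^2)^{|\gamma|/2}(1+v)^{|\gamma|/2}J.$$
Here $|c_\gamma|\le1$, and $c_\gamma=0$ if $|\gamma|$ is odd. By (11), the two values of this moment differ by
$$\tau\int\big(K_vL+K_w(1-u^2)L'\big)\,d\lambda+O(C^je^{CN}\tau^2),\tag{12}$$
where the partial derivatives $K_v,K_w$ are evaluated at $(u,v_0(u),w_0(u))$.

For $c$ small, the functions $v_0$, $u^2v_0$, $w_0$ and $uw_0$ are uniformly small on the complex disc $|u|\le c\sqrt N$. So $K_v$ and $K_w$ are holomorphic there and bounded by $(C\sqrt N)^{j+2}$. On $[-1,1]$, they differ from their Taylor polynomials of degree $pN-4$ by at most
$$2(C\sqrt N)^{j+2}(c\sqrt N)^{-(pN-3)}\le e^{CN}(C\sqrt N)^j\zeta^N.$$
These Taylor polynomials are orthogonal to $L$. Integration by parts shows that they are also orthogonal to $(1-u^2)L'$. Since $\tau\le\zeta^N$, the modulus of (12) is at most $e^{CN}(C\sqrt N)^j\tau\zeta^N$.

The case $j=0$ compares the normalizing constants, which both tend to one. So $\Delta_j$ satisfies the same bound, and Lemma 2 gives
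$$\chi^2\le e^{CN}\tau^2\zeta^{2N}\sum_j\frac{(CN)^j}{j!}\le e^{CN}N^{-(2p+2s)N}.$$
This is at most $1/n$ for some $N\sim\log n/((2p+2s)\log\log n)$. For that choice,
$$e^{-CN}\tau=n^{-\frac14-\frac{s}{4(p+s)}+o(1)}.\tag{13}$$

*Their separation.* The polynomial $L$ is $e^{CN}$-Lipschitz on $[-1,1]$, and $|L|\ge1$ somewhere on this interval. Hence $\sup_{[-1,1]}|Q|\ge e^{-CN}$. By (10), the equation of $Z_0$ has modulus at least $e^{-CN}\tau$ somewhere on $Z_1$. So $h\ge e^{-CN}\tau$, which settles the case $k<d$.

For $k=d$, (11) shows that the two values of $\int LJ\,d\lambda$ differ by $(l/2+o(1))\tau$. The normalizing constants differ by at most $e^{CN}\tau\zeta^N$. Testing against $L$ therefore gives $W_1\ge e^{-CN}\tau$.

The risk is thus at least (13) for every fixed $p$. Letting $p\to\infty$ completes the proof. □

### 3.4 Unknown sampling density

Uniformity cannot simply be dropped. For $k<d$, let $\mathcal M_k$ be the set of probability measures having a density between $1/2$ and $2$ with respect to some element of $\mathcal U_k$.

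**Theorem 3.** *Under the assumptions of this section, the minimax risk over $\mathcal M_k$ for $W_1$ is at least $c\log\log n/\log n$. The minimax risk for the Hausdorff distance is*
$$n^{-1/(2\max(\rho,2))+o(1)}\quad\text{if }\rho<\infty,\qquad\exp\Big(-\frac{(b+o(1))\log n}{2\log\log n}\Big)\quad\text{if }\rho=\infty.$$

**Proof of Theorem 3.** Write $z=x_1+ix_2=|z|e^{i\varphi}$.

*The Wasserstein bound.* On the sphere of radius $1/2$ in $E$, take the densities $1\pm\frac12\cos N\varphi$. Their moments of degree less than $N$ agree, so $\chi^2\le e^{CN}N^{-N}$. Testing against $|z|\cos N\varphi$ gives $W_1\ge c/N$. We conclude with a suitable $N\sim\log n/\log\log n$.

*The Hausdorff upper bound.* Define $\hat\mu_n$ over $\mathcal M_k$, with $N=\lfloor\log n/\log\log n\rfloor$. Step 2 of Proposition 1 and (6) remain valid. Bounding $F-\Psi$ in supremum norm replaces (8) by
$$D^2\le C(\delta_N+\Lambda_N\eta).$$
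Since $e^{KN}N^{N/2}=o(\sqrt n)$ for every $K$, we get $\mathbb ED^2\le\delta_N^{1+o(1)}$. Then $\mathbb Eh^2\le\delta_N^{1+o(1)}$, which is the stated bound.

*The Hausdorff lower bound.* For $\rho\le2$, apply Theorem 2. For $\rho>2$, put $\psi=N^{-3}$, and in (9) take
$$R=1-1/N,\qquad P_\pm=a_N\operatorname{Re}(e^{\mp i\psi}z^N).$$
Evaluating $f_-$ at the point of $Z_+$ with $y=0$ and $N\varphi=\pi/2$ gives $h\ge ca_NN^{-3}$.

By contraction, the equation $S^2=1+tS^N$ has a holomorphic solution $S(t)$ for $|t|\le c/N$, with $|S-1|\le1/N$. Put $\alpha=N\varphi\mp\psi$. The map
$$(z,y)\longmapsto\big(z\,S(a_N|z|^{N-2}\cos\alpha),\ y\big)$$
sends the sphere of radius $R$ onto $Z_\pm$, and it is $C^1$-close to the identity. Let $\mu_\pm$ be the image under this map of the density $1\pm v(\alpha)$, where
$$v(\alpha)=-2\tan\psi\sum_{m=1}^{N^2}\sin2m\alpha.$$
Since $v=O(1/N)$, both measures belong to $\mathcal M_k$. The function $v$ is odd, and
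$$v(\alpha)\sin\alpha=-\tan\psi\,\big(\cos\alpha-\cos(2N^2+1)\alpha\big).$$

Consider a monomial $z^s\bar z^{s'}y^\gamma$ of degree less than $2N$. By rotation invariance, its integrals vanish unless $s-s'\in\{0,\pm N\}$. Condition on $|z|$ and $y$ on the sphere, so that $\alpha$ is uniform modulo $2\pi$. The function
$$g(\alpha)=S(a_N|z|^{N-2}\cos\alpha)^{s+s'}$$
is even, and it is holomorphic and bounded by $e^2$ on $|\operatorname{Im}\alpha|\le1$.

If $s=s'$, the two integrals agree because $v$ is odd. If $s-s'=N$, their difference is $|z|^{s+s'}y^\gamma$ times
$$2i\big(\sin\psi\,\mathbb E[g\cos\alpha]+\cos\psi\,\mathbb E[gv\sin\alpha]\big)=2i\sin\psi\,\mathbb E[g\cos(2N^2+1)\alpha]=O(e^{-2N^2}).$$
The case $s-s'=-N$ follows by conjugation.

Thus $\Delta_j\le Ce^{-2N^2}$ for $j<2N$, and $\Delta_j\le2$ for all $j$. Lemma 2 gives $\chi^2\le e^{CN}N^{-2N}$. This is at most $1/n$ for some $N\sim\log n/(2\log\log n)$, and then $a_NN^{-3}$ has the stated order. □

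## 4 Geometric inference

Assume the setting of Theorem 1, with $\mu\in\mathcal U_k$ and known noise. By Step 3 of Proposition 1 and Markov's inequality, the support of $\hat\mu_n$ is homeomorphic to $G$ with probability at least $1-r_n^{2+o(1)}$.

Let $\mathrm d_{\mu,m_0}$ be the distance to the measure $\mu$ with mass parameter $m_0$. The stability theorem of [5] states that
$$\|\mathrm d_{\mu,m_0}-\mathrm d_{\mu',m_0}\|_\infty\le m_0^{-1/2}W_2(\mu,\mu').$$
For connected $G$, Theorem 1 therefore gives
$$\mathbb E\|\mathrm d_{\hat\mu_n,m_0}-\mathrm d_{\mu,m_0}\|_\infty\le m_0^{-1/2}r_n^{1+o(1)}.$$
For disconnected $G$, the inequality $W_2^2\le2W_1$ on $B$ gives the same bound with $r_n^{1/2+o(1)}$. We do not claim that this last exponent is optimal. In both cases, when $\rho<\infty$, the program of [2] can be carried out at a polynomial rate under Gaussian noise of any fixed size.

These results are asymptotic: the $o(1)$ terms depend on the class and on the noise, and they may tend to zero slowly. The estimator $\tilde\mu_n$ is defined by a linear program, but we give no efficient algorithm for $\hat\mu_n$.

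## References

[1] V.-E. Brunel, J. M. Klusowski and D. Yang. Estimation of convex supports from noisy measurements. *Bernoulli*, 27, 2021.

[2] C. Caillerie, F. Chazal, J. Dedecker and B. Michel. Deconvolution for the Wasserstein metric and geometric inference. INRIA Research Report 7678, 2011.

[3] J. Capitao-Miniconi, É. Gassiat and L. Lehéricy. Support and distribution inference from noisy data. arXiv:2304.09452.

[4] H. Cartan. Variétés analytiques réelles et variétés analytiques complexes. *Bull. Soc. Math. France*, 85, 1957.

[5] F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.*, 11, 2011.

[6] J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.*, 122, 2013.

[7] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93, 1959.

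[8] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, 40, 2012.

[9] A. González-Sanz, G. Mordant, Á. Samperio and B. Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.

[10] O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.*, 27, 1928.

[11] M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

[12] A. Kousholt and J. Schulte. Reconstruction of convex bodies from moments. arXiv:1605.06362.

[13] M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

[14] E. Pauwels, M. Putinar and J.-B. Lasserre. Data analysis from empirical moments and the Christoffel function. *Found. Comput. Math.*, 21, 2021.

[15] M. Pensky and B. Vidakovic. Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.*, 27, 1999.

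[16] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24, 2018.

[17] S. Poddar and M. Jacob. Recovery of noisy points on band-limited surfaces: kernel methods re-explained. arXiv:1801.00890.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.
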